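# Delegation without Priors to Agents Who Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal's ideal action is the sum of bounded signals held by several agents. Losses are quadratic, each agent has a known constant bias, there are no transfers, and truthful reporting must be optimal whatever the agents believe. With one agent, random delegation is known to minimize worst-case regret, and regret is at most the squared bias. I show that both conclusions fail with several agents. If two biases differ, every deterministic rule is constant, so random delegation is worthless. Stochastic mechanisms remain plentiful: their mean actions correspond one-to-one to nondecreasing functions of a single variable. As the biases $b_i$ become small, minimax regret is asymptotic to $\min_c\{c^2+2\sum_i L_i|b_i-c|\}$, uniformly in the number of agents and in their shares $L_i$ of the information. Disagreement among agents is therefore a first-order cost, while a shared bias is a second-order one. For two equally informed agents with opposite biases of any size, I find the optimal mechanism in closed form.

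## 1. Introduction

The information behind an organizational decision seldom rests with one person. A firm sizing a plant for a new market may learn about retail demand from one manager and about wholesale demand from another. Each knows part of what headquarters needs, and each has his own view of how large the plant should be. In an unfamiliar market, headquarters has no prior over what the managers know. Nor can it say what they believe about each other.

He et al. (2026) solve this problem when there is one manager. With quadratic losses, a state in $[0,1]$ and a bias $b\in(0,1)$, a lottery over delegation sets is optimal among all stochastic mechanisms. Its worst-case regret is $b^2(1-\frac12e^{1-1/b})^2$. I keep their preferences and their criterion, and divide the information among $n$ agents. The state is the sum of the agents' signals, and incentive compatibility is required ex post.

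Delegation does not survive this change. If two agents have different biases, every deterministic incentive-compatible rule ignores all reports. So does every lottery over such rules.

Mechanisms that randomize *after* the reports behave very differently. Variance can deter exaggeration, but it is a single penalty borne by everyone, and it must meet $n$ sets of incentive constraints at once. I show that it can, and I characterize all the ways of doing so. The principal may choose any nondecreasing mean action along one path of signal profiles. This choice extends to the remaining profiles in exactly one way.

The main result determines the cost of this randomization when biases are small. If agent $i$ has bias $b_i$ and his signal ranges over an interval of length $L_i$, minimax regret is asymptotic to
$$\min_c\Big\{c^2+2\sum_iL_i|b_i-c|\Big\}.$$
The approximation is uniform over all populations of agents. A simple mechanism attains it. Starting from a default, each agent controls the frequency of lumpy adjustments in his preferred direction.

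The formula implies that agreement among agents can matter more than their alignment with the principal. Two equally informed agents who share a small bias $b$ cost her less than $b^2$. If one of them is replaced by an unbiased agent, her regret *rises* to about $b$. If he is replaced by an agent with bias $-b$, it rises to about $2b$.

I solve the last of these cases exactly, for every $b>0$. The least favorable distribution is built from a compound Poisson variable, and advice has value if and only if $b<1/(4\ln2)$. Finally, when unequal biases shrink proportionally, the leading term of regret cannot be lowered by dropping the ex post requirement. For some beliefs of the agents, possibly without a common prior, no mechanism improves on it.

**Related Literature.** The closest papers are He et al. (2026) and McGovern, Napp and Zheng (2026), who study prior-free delegation to a single agent. Jia (2026) treats a single agent when the mean of the state is known. The use of variance as a penalty comes from Goltsman et al. (2009) and Kováč and Mylovanov (2009). Kleiner (2026) characterizes stochastic mechanisms for one agent with multidimensional information.

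In Krishna and Morgan (2001), two experts know the same state, and opposite biases help the principal. Here no report can be checked against another. Dispersed information under a known prior is studied by Wolinsky (2002), Gerardi, McLean and Postlewaite (2009), McGee and Yang (2013), and Best et al. (2025). Martimort and Semenov (2008) and Gan, Hu and Weng (2023) study delegation to several agents with private values.

Ex post incentive compatibility is the standard belief-free requirement (Bergemann and Morris, 2005). Feng, Niemeyer and Wu (2023) show that, without transfers, it leaves little room for deterministic collective choice. Proposition 1 is a result of that kind, and my theorems show what lotteries restore. The beliefs in Section 5 follow an idea of Chung and Ely (2007).

The incentive constraints reduce to a system of telegraph equations. The compatibility of such systems for smooth data is classical (see Tsarev, 1991). So is the representation of solutions by Poisson processes (Kac, 1974; Borodin and Gorin, 2019). My lattice construction is in the spirit of the latter paper. I prove the versions needed here, which must allow jumps and preserve monotonicity.

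**Organization.** Section 2 describes the model and Section 3 the failure of delegation. Section 4 contains the three theorems. Section 5 allows mechanisms that rely on beliefs, and Section 6 concludes. The Appendix contains the proofs.

## 2. Model

**Environment.** Agent $i\in\{1,\dots,n\}$ privately observes $s_i\in[0,L_i]$, where $L_i>0$ and $\sum_iL_i=1$. Let $S$ be the set of profiles and $e_i$ the $i$th unit vector. The state is $\theta(s)=\sum_is_i$. An action $a\in\mathbb R$ costs the principal $(a-\theta)^2$ and costs agent $i$ $(a-t_i)^2$, where $t_i(s)=\theta(s)+b_i$. The biases are known and satisfy
$$b_1>\dots>b_n.$$
Write $B=\max_i|b_i|$. Section 4.1 explains why agents with equal biases can be treated as one.

**Mechanisms.** A mechanism assigns to each reported profile a lottery over actions with mean $\mu(s)$ and finite variance $\tau(s)$. Every pair $(\mu,\tau)$ with $\tau\ge0$ can be realized. Put $q=\mu^2+\tau$. A party with ideal action $y$ has expected loss
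$$\ell_s(y)=(\mu(s)-y)^2+\tau(s)=q(s)-2y\mu(s)+y^2.$$
The mechanism is *incentive compatible* if
$$\ell_s(t_i(s))\le\ell_{(s_i',s_{-i})}(t_i(s))\qquad\text{for all }i,\ s,\ s_i'.$$
Truthful reporting is then an equilibrium under all beliefs.

**Delegation.** A *delegation rule* is a deterministic incentive-compatible mechanism. Under such a rule, each agent obtains his favorite action from a set that depends on the others' reports. A *random delegation rule* is a lottery over delegation rules, resolved before the agents report. For $n=1$ these are delegation sets and lotteries over them.

**Robust Design.** Regret at profile $s$ is $R(s)=\ell_s(\theta(s))$. The principal considers all distributions of signals possible, so she evaluates a mechanism by $\sup_sR(s)$. Let $V^*$ be the infimum of this criterion over incentive-compatible mechanisms. Let $V_D$ be its infimum over random delegation rules.

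## 3. Delegation and Its Limitation

**Proposition 1.** *If $n\ge2$, every delegation rule is constant. Hence $V_D=1/4$.*

An agent who can move a deterministic action must be indifferent at the margin where he moves it. That margin shifts with the other agents' signals, so they influence the action too. Agents with different biases cannot both be indifferent at the same margin.

**Example.** Let $L_1=L_2=1/2$ and $b_1=-b_2=b$. Choose a lottery with mean $\theta$ and variance $2b\,(s_1+\frac12-s_2)$. If agent 1 overstates his signal by $h$, his loss changes by $(h-b)^2-b^2+2bh=h^2$. A misreport by agent 2 is equally costly. The mechanism is incentive compatible and guarantees regret $2b$, which is far below $1/4$ when $b$ is small.

## 4. Optimal Mechanisms

Define
$$\Delta(c)=2\sum_iL_i|b_i-c|,\qquad \Lambda=\min_{c\in\mathbb R}\{c^2+\Delta(c)\}.$$

**Theorem 1.** *For every number of agents, all shares $L_i$ and all biases,*
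$$(1-11B^{1/3})\,\Lambda\;\le\;V^*\;\le\;\Lambda .$$

The lower bound is informative for small biases, and it does not depend on the population. With one agent and $|b|\le1$, we have $\Lambda=b^2$. In general, let $\sigma^2=\min_c\Delta(c)$. This is twice the weighted mean absolute deviation of the biases from their median, and
$$\sigma^2\le\Lambda\le\sigma^2+B^2.$$
Thus opposite biases do not cancel. Dividing the information among more agents with the same weighted distribution of biases does not change $\Lambda$.

The upper bound is attained by the mechanism $M^c$ with mean $\theta+c$ and variance
$$\tau^c(s)=2\sum_{b_i>c}(b_i-c)s_i+2\sum_{b_i<c}(c-b_i)(L_i-s_i).\tag{1}$$
A misreport of size $h$ changes agent $i$'s loss by
$$(c+h-b_i)^2-(c-b_i)^2+2(b_i-c)h=h^2.$$
So $M^c$ is incentive compatible, and its worst-case regret is $c^2+\Delta(c)$.

This mechanism can be run without reports. Start from the default $c+\sum_{b_i<c}L_i$. An agent with $b_i=c$ adds his signal to it. Every other agent chooses the mean of an independent Poisson number of adjustments, each of signed size $2(b_i-c)$. Agents with $b_i>c$ choose the mean $s_i/[2(b_i-c)]$, and those with $b_i<c$ choose $(L_i-s_i)/[2(c-b_i)]$. The resulting moments are those of $M^c$. The size of an adjustment comes from reflecting the average action about the agent's ideal. The same reflection produces the gap above the default in He et al. (2026).

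The substance of Theorem 1 is that nothing does much better. I first describe what else is feasible.

### 4.1 Stochastic Mechanisms

Let $\phi_i=t_i\mu-q/2$. The usual single-agent conditions apply to each coordinate.

**Lemma 1.** *The following are equivalent.*

*(i) The mechanism is incentive compatible.*

*(ii) Whenever $s'=s+he_i$ with $h>0$, we have $\mu(s')\ge\mu(s)$, and for some* pivot *$p\in[t_i(s),t_i(s')]$,*
$$\ell_{s'}(y)-\ell_s(y)=2(p-y)\,[\mu(s')-\mu(s)]\quad\text{for all }y.\tag{2}$$

*(iii) The mean is nondecreasing in each signal, and for all such $s,s'$,*
$$\phi_i(s')-\phi_i(s)=\int_0^h\mu(s+xe_i)\,dx.\tag{3}$$

Two agents with equal biases can be merged without changing $V^*$. A mechanism for the merged agent can be applied to the sum of their reports. Conversely, raising their signals one after the other turns a mechanism for the pair into one for the merged agent, by (iii).

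When the mean is Lipschitz, (3) gives, almost everywhere along each coordinate line,
$$\partial_iq=2t_i\,\partial_i\mu,\qquad \partial_i\tau=2(t_i-\mu)\,\partial_i\mu,\qquad \partial_iR=2b_i\,\partial_i\mu-2(\mu-\theta).\tag{4}$$
With transfers, each agent would have his own payment schedule. Here one function $q$ must serve them all. For smooth mechanisms, equality of its cross derivatives requires
$$(b_i-b_j)\,\partial_i\partial_j\mu+\partial_i\mu-\partial_j\mu=0$$
for every pair of agents. The mean must satisfy all these equations and also be monotone.

Let $\gamma(x)$, for $x\in[0,1]$, be the profile with state $x$ obtained by raising $s_1$ from $0$ to $L_1$, then raising $s_2$, and so on. I call $\gamma$ the *partisan path*, because along it the high signals belong to the agents who favor high actions.

**Theorem 2.** *For every nondecreasing $m:[0,1]\to\mathbb R$, there is an incentive-compatible mechanism with $\mu(\gamma(x))=m(x)$ for all $x$. Its mean is unique on all of $S$, and its variance is unique up to an additive constant. Every incentive-compatible mechanism arises in this way.*

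The theorem holds for biases of any size. It reduces every ex post design problem in this environment to the choice of one monotone function and one constant. Monotonicity off the path comes for free.

For two agents, the extension is explicit. Given $\delta>0$, let $C_v$ be the sum of a Poisson number, with mean $v/\delta$, of independent exponential variables with mean $\delta$.

**Lemma 2.** *Fix an incentive-compatible mechanism, agents $i<j$, and a profile $s^0$. Put $\delta=b_i-b_j$. For $u,v\ge0$, let $(u,v)$ denote the profile $s^0-ue_i+ve_j$, whenever it lies in $S$. If $g$ is a linear combination of $\mu$, $R-\theta^2$, $\theta$ and $1$, then*
$$g(u,v)=\mathbb E\,g\big((u-C_v)_+,0\big)+\mathbb E\,g\big(0,(v-C_u)_+\big)-g(0,0).\tag{5}$$

### 4.2 Two Opposed Agents

Let $n=2$, $L_1=L_2=1/2$ and $b_1=-b_2=b>0$, so that $\delta=2b$. Use the coordinates $u=\frac12-s_1$ and $v=s_2$. They measure how far each agent's signal goes against his bias. The partisan path consists of the two axes, and $\theta=\frac12+v-u$.

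Define
$$Z=\big(\tfrac12-C_{1/2}\big)_+,\qquad k=\min\{z\ge0:\Pr(Z>z)\le\tfrac12\}.$$
Let $\nu(z)=\chi(z)=0$ for $z\le k$. For $z>k$, let
$$\nu(z)=z-b-(k-b)e^{-(z-k)/b},\qquad \chi(z)=z^2-k^2.$$

**Theorem 3.** *In this symmetric problem, for every $b>0$,*
$$V^*=k^2+2\,\mathbb E\chi(Z).$$
*An optimal mechanism exists. All optimal mechanisms have the same mean and regret, and hence the same variance:*
$$\mu^*(u,v)=\tfrac12+\mathbb E\nu(v-C_u)-\mathbb E\nu(u-C_v),$$
$$R^*(u,v)=V^*-k^2+(v-u)^2-\mathbb E\chi(u-C_v)-\mathbb E\chi(v-C_u).$$
*Moreover, $0<k\le2b$, and $V^*<1/4$ if and only if $b<1/(4\ln2)$.*

Along the partisan path, the mechanism ignores the reports while $|\theta-\frac12|\le k$. Outside this band it responds at exactly the rate that keeps regret at $V^*$. When both agents report as far as possible against their biases, the action is $\frac12$ with certainty. This profile plays the role that the lowest state plays with a single agent.

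A least favorable distribution $F^*$ is as follows. Draw $Z$ from the upper half of its distribution, and choose $(Z,0)$ or $(0,Z)$ with equal probability. Against $F^*$, no incentive-compatible mechanism does better than the constant action $\frac12$. The value $V^*$ is the variance of the state under $F^*$.

## 5. Extension: Mechanisms That Rely on Beliefs

The principal might use a procedure whose outcome depends on the agents' beliefs, such as handing the decision to one of them. I now allow every such procedure. I also let her know the beliefs and select the equilibrium.

A *finite belief system* consists of finite sets $S_i\subset[0,L_i]$ and, for each $s_i\in S_i$, a belief over $\prod_{j\ne i}S_j$. The system is commonly known, but it need not come from a common prior. By the revelation principle, every equilibrium of every procedure yields a Bayesian incentive-compatible mechanism on $\prod_iS_i$.

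**Proposition 2.** *Let $n\ge2$. There is a finite belief system under which every Bayesian incentive-compatible mechanism has regret at least $(\sigma-4B)_+^2$ at some profile.*

Suppose the biases are $\varepsilon\bar b_i$, with the $\bar b_i$ and the shares fixed. Then $\sigma^2$ is proportional to $\varepsilon$. Both this lower bound and the guarantee $\Lambda$ equal $\sigma^2+O(\varepsilon^{3/2})$. To leading order, no procedure offers a better guarantee across signals and beliefs than $M^c$ with the minimizing $c$.

## 6. Conclusion

In the quadratic model with additive signals, the optimality of random delegation is special to agents who agree with one another. When they disagree, a principal who wants belief-free incentives must randomize after hearing them. Her options are then described by one monotone function and a constant. For small biases, the cost of disagreement is governed by the mean absolute deviation of the biases. I have found the exact optimum for two symmetric opposed agents. For other populations with unequal biases, I determine the value only asymptotically.

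## Appendix A. Incentive Compatibility and Delegation

**Proof of Lemma 1.** The function $\ell_{s'}-\ell_s$ is affine, with slope $-2[\mu(s')-\mu(s)]$. The two incentive constraints between $s$ and $s'$ say that it is nonnegative at $t_i(s)$ and nonpositive at $t_i(s')$. This is (ii). The constraints also say that $\mu$ is everywhere a subgradient of $\phi_i$ as a function of $s_i$. This is (iii). ∎

By (2), both $\mu$ and $q+2B\mu$ are nondecreasing in each signal. The moments are therefore bounded and Lebesgue measurable, on $S$ and on each coordinate rectangle.

**Proof of Proposition 1.** It suffices to show that the action $a$ is constant when only two signals vary. Call the two agents 1 and 2, and let $\delta=b_1-b_2>0$.

*There are no jumps.* Fix $s_1=x$. Let $(a^-(v),a^+(v))$ be either $(a(x-,v),a(x,v))$ or $(a(x,v),a(x+,v))$, where $v=s_2$. Both $a^-$ and $a^+$ satisfy agent 2's incentive constraints at $s_1=x$, since these pass to limits. Put $J=a^+-a^-$.

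Because $\phi_1$ is continuous in $s_1$, we have $(a^+)^2-(a^-)^2=2t_1J$. The corresponding values of $\phi_2$ therefore differ by $-\delta J$. Applying (3) to agent 2 gives
$$-\delta\,[J(v)-J(0)]=\int_0^vJ,$$
so $J(v)=J(0)e^{-v/\delta}$.

Suppose $J(0)>0$. Then $a^-=t_1-J/2$ is smooth in $v$, with positive derivative. Agent 2's first-order condition forces $a^-=t_2$, so $J\equiv2\delta$. This is a contradiction.

Reflecting signals and actions exchanges the agents' roles, so there are no jumps in $s_2$ either. Being monotone and separately continuous, $a$ is continuous.

*The action is locally constant.* If $a(s+he_i)>a(s)$, the pivot in (2) is the midpoint of the two actions. By continuity, $a$ is thus independent of $s_i$ near any point where $a\ne t_i$.

At each point, $a$ differs from $t_1$ or from $t_2$. Suppose it differs from $t_2$, the other case being symmetric. Then $a=f(s_1)$ on a small box. For each $s_1$ in the box, $f(s_1)\ne t_1(s_1,s_2)$ for some $s_2$ in the box. Hence $f$ is locally constant.

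So $a$ is constant. Any lottery over constants has regret at least $1/4$ at $\theta=0$ or at $\theta=1$, and the action $1/2$ attains this bound. ∎

## Appendix B. The Set of Mechanisms

**Proof of Lemma 2.** Write $\square g=g(u,v)-g(u,0)-g(0,v)+g(0,0)$, and define
$$Tg=\delta\,\square g+\int_0^u[g(x,v)-g(x,0)]\,dx+\int_0^v[g(u,y)-g(0,y)]\,dy.$$

*The listed functions satisfy $Tg=0$.* Let $P$ and $P'$ be the two integrals in $T\mu$. By (3), $\square\phi_i=-P$ and $\square\phi_j=P'$. Since $\phi_i-\phi_j=\delta\mu$, we get $T\mu=0$.

Let $Q=\int_0^u\int_0^v\mu$. The three terms of $T\phi_i$ are $-\delta P$, $Q+\delta P$ and $-Q$, so $T\phi_i=0$. Finally, $R-\theta^2=2b_i\mu-2\phi_i$, and $T\theta=T1=0$ by inspection.

*The right side of (5) satisfies the same equation.* Let $f$ be bounded, Borel and zero on $(-\infty,0]$, and put $G(u,v)=\mathbb Ef(u-C_v)$. Define operators in the variable $u$ by
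$$IG=\int_0^uG(x,v)\,dx,\qquad KG=\frac1\delta\int_0^ue^{-(u-x)/\delta}G(x,v)\,dx.$$
The compound Poisson law gives $\delta\,\partial_vG=KG-G$. Also $(\delta+I)K=I$. Hence $(\delta+I)\,\partial_vG=-G$. Integrating in $v$ and using $G(0,\cdot)=0$ gives $TG=0$.

The right side of (5) is a constant, plus a function of this form, plus one with $u$ and $v$ exchanged. It agrees with $g$ on both axes.

*Uniqueness.* The difference $D$ between the two sides is bounded and vanishes on the axes. It satisfies
$$\delta D(u,v)=-\int_0^uD(x,v)\,dx-\int_0^vD(u,y)\,dy.$$
In the norm $\|D\|=\sup e^{-4(u+v)/\delta}|D(u,v)|$, this implies $\|D\|\le\|D\|/2$. So $D=0$. ∎

**Proof of Theorem 2.** The mean of any incentive-compatible mechanism is nondecreasing along $\gamma$ by Lemma 1. It remains to prove uniqueness and existence.

*Uniqueness.* By Lemma 2, the mean along a route that raises $s_i$ and then $s_j$, with $i<j$, determines the mean along the route that takes these two steps in the opposite order.

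Given $s$, split the $i$th leg of $\gamma$ into a step $X_i$ of length $s_i$ and a step $Y_i$ of length $L_i-s_i$. Exchanges $Y_iX_j\to X_jY_i$ with $i<j$ transform
$$X_1Y_1\cdots X_nY_n\quad\text{into}\quad X_1\cdots X_nY_1\cdots Y_n.$$
The latter path passes through $s$. Thus $m$ determines $\mu(s)$. Equation (3) then determines $q$ up to a constant.

*Existence, Step 1: a linear system on a grid.* Take a finite product grid in $S$ that contains the vertices of $S$. Let all its steps be shorter than every gap $b_i-b_{i+1}$. Assign the pivot $p=t_i(s)+h/2$ to the edge from $s$ to $s+he_i$. Consider the equations
$$q(s+he_i)-q(s)=2p\,[\mu(s+he_i)-\mu(s)]\quad\text{on every edge.}\tag{6}$$
For large real $z$, define
$$\mu_z(s)=\prod_i\prod_h\frac{z+b_i+h/2}{z+b_i-h/2},\qquad q_z=2(\theta-z)\mu_z,$$
where $h$ runs over the lengths of agent $i$'s grid steps below $s_i$. Substitution shows that $(\mu_z,q_z)$ solves (6).

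Along $\gamma$, the values of $\mu_z$ at successive grid points are successive partial products. A pole $-b_i+h/2$ never equals a zero $-b_j-h'/2$, because that would require $b_i-b_j=(h+h')/2$. Each partial product after the first therefore has, at some point, a pole of higher order than all earlier ones. So the partial products are linearly independent functions of $z$.

Consequently, the restrictions of the $\mu_z$ to the grid points of $\gamma$ span all functions on those points. Some solution of (6) thus agrees with $m$ there. Normalize it by $q(0)=0$.

*Step 2: monotonicity.* Consider a grid rectangle with lowest corner $s$, a step $h$ for agent $i$ and a step $h'$ for agent $j>i$. The route that moves $i$ first has pivots
$$p_1=\theta+b_i+h/2,\qquad p_2=\theta+h+b_j+h'/2.$$
The other route has pivots
$$p_3=\theta+b_j+h'/2,\qquad p_4=\theta+h'+b_i+h/2.$$
The bound on step lengths gives $p_3<p_1,p_2<p_4$. Let $\alpha_1,\dots,\alpha_4$ be the corresponding increments of $\mu$. Both routes produce the same changes in $\mu$ and $q$, so
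$$\alpha_1+\alpha_2=\alpha_3+\alpha_4,\qquad p_1\alpha_1+p_2\alpha_2=p_3\alpha_3+p_4\alpha_4.$$
Hence $\alpha_1,\alpha_2\ge0$ implies $\alpha_3,\alpha_4\ge0$.

Every increasing grid path across $S$ is obtained from $\gamma$ by such exchanges, and every edge lies on such a path. So $\mu$ is nondecreasing on the grid. Equation (6) now gives (2) on each edge. Summing over edges gives all incentive constraints between grid points. Moreover,
$$m(0)\le\mu\le m(1),\qquad |q|\le2(1+B)[m(1)-m(0)].$$

*Step 3: the limit.* The pairs of functions on $S$ obeying these bounds form a compact set in the product topology. For each grid, consider the pairs that satisfy the incentive constraints on the grid and agree with $m$ at its points on $\gamma$. They form a nonempty closed subset.

Finitely many grids have a common refinement, so all these subsets have a common element. That element satisfies every incentive constraint and agrees with $m$ along $\gamma$. Adding a large constant to $q$ makes its variance nonnegative. ∎

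## Appendix C. Proof of Theorem 1

The upper bound follows from (1). For the lower bound, take an incentive-compatible mechanism with $V=\sup R$.

*Step 1: smoothing.* Let $\xi$ have a smooth density supported in $\prod_i(0,\eta L_i)$. At $s\in(1-\eta)S$, draw $a$ from the lottery assigned to $s+\xi$, and implement $a-\sum_i\xi_i$. This mechanism is incentive compatible, has smooth moments, and has regret at most $V$.

Rescaling by $1/(1-\eta)$ returns us to $S$, with biases $b_i/(1-\eta)$ and regret at most $V/(1-\eta)^2$. The claimed bound is continuous in the biases. Letting $\eta\to0$ shows that it suffices to treat smooth mechanisms.

Put $h=B^{1/3}$. We may assume $0<h<1/11$. Since $\Lambda\le\Delta(0)\le2B$, we may also assume $V\le2B$.

Write $d=\mu-\theta$, so that $d^2\le R\le V$. By (4),
$$\partial_iR=2b_i(1+\partial_id)-2d.\tag{7}$$
Differentiate (7) in $s_j$, do the same with $i$ and $j$ exchanged, and eliminate $d$. This gives
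$$(b_i-b_j)\,\partial_i\partial_jR+\partial_iR-\partial_jR=2(b_i-b_j).\tag{8}$$

*Step 2: a two-parameter family of profiles.* Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $L_1,\dots,L_n$. Let $\beta=b_i$ on $I_i$, and $\beta=0$ outside $[0,1]$. The total variation of $\beta$ is at most $2B$ on $(0,1)$ and at most $4B$ on $\mathbb R$.

For $0\le x\le y\le1$, let $s_i(x,y)$ be the length of $I_i\cap[x,y]$, and put $r(x,y)=R(s(x,y))$. The state at this profile is $y-x$. For $x$ interior to $I_i$ and $y$ interior to $I_j$,
$$r_x=-\partial_iR,\qquad r_y=\partial_jR,\qquad r_{xy}=-\partial_i\partial_jR.$$
Also, $r_x$ is Lipschitz in $y$, and $r_y$ is Lipschitz in $x$. Equation (8) becomes
$$-(r_x+r_y)=[\beta(x)-\beta(y)]\,(2+r_{xy})\quad\text{a.e.}$$

Let $\psi(\theta)=h^{-2}(h-|\theta-\frac12|)_+$. This is a probability density with
$$\max\psi=1/h,\qquad \mathrm{TV}(\psi)=2/h,\qquad \mathrm{TV}(\psi')=4/h^2.$$
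Multiply the equation for $r$ by $\psi(y-x)$ and integrate over the triangle. With $\bar R(\theta)=r(1-\theta,1)$, we obtain
$$V\ge\int\psi(\theta)\,r(0,\theta)\,d\theta=\int\psi\bar R+\int\psi A+\mathcal E,\tag{9}$$
where
$$A(\theta)=2\int_0^\theta[\beta(x)-\beta(1-x)]\,dx,\qquad \mathcal E=\iint\psi(y-x)[\beta(x)-\beta(y)]\,r_{xy}.$$

I bound the three terms of (9) in turn, using the following consequence of integration by parts. Suppose $f$ is Lipschitz on an interval and stays within $w$ of a constant. If $\varphi$ vanishes outside that interval, then
$$\Big|\int\varphi f'\Big|\le w\,\mathrm{TV}(\varphi).\tag{10}$$

*Step 3: the error term.* Integrating by parts in $y$, the part of $\mathcal E$ containing $\beta(x)$ equals
$$\int_0^1\beta(x)\psi(1-x)\,r_x(x,1)\,dx-\int_0^1\!\int_0^y\beta(x)\psi'(y-x)\,r_x(x,y)\,dx\,dy.$$
The weight in the first integral has variation at most $4B/h$. The variation in $x$ of the second weight, integrated over $y$, is at most $4B/h^2+8B/h$.

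Apply (10) with $w=V/2$. The part containing $\beta(y)$ is symmetric. Together they give
$$|\mathcal E|\le V(4B/h^2+12B/h).$$

*Step 4: the disagreement term.* Let $c=\int\psi(\theta)\beta(1-\theta)\,d\theta$. Then $\beta\ge c$ on $(0,\frac12-h)$, and $\beta\le c$ on $(\frac12+h,1)$. Call the union of these two intervals $O$.

The function $A$ is symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$. Therefore
$$\int\psi A\ge A(\tfrac12-h)=2\int_O|\beta-c|.$$
On the middle interval, monotonicity gives $|\beta-c|\le(\frac12-h)^{-1}\int_O|\beta-c|$. Hence
$$\int\psi A\ge\frac{1-2h}{1+2h}\,\Delta(c)\ge(1-4h)\Delta(c).$$

*Step 5: the common-bias term.* Let $\bar d(\theta)=d(s(1-\theta,1))$ and $\bar\beta(\theta)=\beta(1-\theta)$. By (7),
$$\bar d=\bar\beta+\bar\beta\,\bar d'-\bar R'/2\quad\text{a.e.}$$
Put $\bar c=\int\psi\bar d$, so that $|\bar c|\le\sqrt V$. By (10) and $V\le2h^3$,
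$$|\bar c-c|\le\frac{4B\sqrt V}{h}+\frac V{2h}\le\big(4h^2+\sqrt{h/2}\big)\sqrt V\le\sqrt V.$$
Thus $|c|\le\min\{B,2\sqrt V\}$. By Jensen's inequality,
$$\int\psi\bar R\ge\bar c^{\,2}\ge c^2-2|c|\,|\bar c-c|\ge c^2-17BV/h.$$

Substituting Steps 3–5 into (9) gives
$$V(1+4h+29h^2)\ge c^2+(1-4h)\Delta(c)\ge(1-4h)\Lambda.$$
Since $29h^2\le3h$, we conclude that $V\ge\frac{1-4h}{1+7h}\Lambda\ge(1-11h)\Lambda$. ∎

## Appendix D. Proof of Theorem 3

Put $\bar V=k^2+2\mathbb E\chi(Z)$. For any mechanism, let $g=R-(\theta-\frac12)^2$, to which Lemma 2 applies. The variable $Z$ has positive density on $(0,\frac12)$ and an atom of mass $e^{-1/(4b)}$ at $\frac12$.

*Step 1: the lower bound.* Let $\omega(z)$ equal $1$ for $z>k$ and $0$ for $z<k$. Choose $\omega(k)\in[0,1]$ so that $\mathbb E\omega(Z)=\frac12$. Define $F^*$ by
$$\int G\,dF^*=\mathbb E\big[\omega(Z)\{G(Z,0)+G(0,Z)\}\big].$$
Then $\int(\theta-\frac12)^2dF^*=\bar V$.

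Take any incentive-compatible mechanism. The pivot between $(z,0)$ and $(0,0)$ exceeds $\frac12-z$. The pivot between $(0,0)$ and $(0,z)$ is below $\frac12+z$. By (2),
$$R(z,0)\le\ell_{(0,0)}(\tfrac12-z),\qquad R(0,z)\le\ell_{(0,0)}(\tfrac12+z).\tag{11}$$
Adding gives $g(z,0)+g(0,z)\le2g(0,0)$. Using this inequality with weight $1-\omega$ in (5) yields
$$0\le R(\tfrac12,\tfrac12)=\mathbb E[g(Z,0)+g(0,Z)]-g(0,0)\le\int g\,dF^*=\int R\,dF^*-\bar V.\tag{12}$$
Hence $V^*\ge\bar V$.

*Step 2: the bounds on $k$.* Let $\lambda=1/(4b)$, and let $N_x,N'_x$ denote independent Poisson variables with mean $x$. Viewing the exponential variables as interarrival times gives
$$\Pr(C_{1/2}\le2bx)=\Pr(N_\lambda\le N'_x).$$
Taking $x=\lambda$ shows that $\Pr(Z>0)>\frac12$, so $k>0$.

If $\lambda\le1$, then $k\le\frac12\le2b$. For $\lambda>1$, it suffices to show that
$$H(\lambda):=\Pr(N_\lambda\le N'_{\lambda-1})\le\tfrac12.$$
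Put $p_j=\Pr(N_\lambda-N'_{\lambda-1}=j)$. Differentiating the Poisson probabilities gives $H'=p_1-p_0$. The identity $\mathbb E[N_xf(N_x)]=x\,\mathbb Ef(N_x+1)$ gives
$$p_1+(\lambda-1)p_2=\lambda p_0.$$
The sequence $(p_j)$ is log-concave, being a convolution of log-concave sequences. So $p_1<p_0$ would imply $p_2<p_0$, contradicting the last equation. Thus $H$ is nondecreasing. Its limit is $\frac12$ by the central limit theorem.

*Step 3: the candidate.* The function $\nu$ is Lipschitz and nondecreasing. Apply Theorem 2 to
$$m(x)=\tfrac12+\nu(x-\tfrac12)-\nu(\tfrac12-x).$$
By (5), the resulting mean is $\mu^*$, which is Lipschitz. Choose the constant in $q$ so that $R(0,0)=\bar V-k^2$. This leaves the incentive constraints and (2)–(5) intact. Step 4 checks that the variance remains nonnegative.

By (4), along either axis $dR/dz=2(z-\nu)-2b\nu'$. This equals $2z$ for $z<k$ and $0$ for $z>k$. Hence
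$$R(z,0)=R(0,z)=\bar V-(k^2-z^2)_+\le\bar V.$$
Formula (5) now gives the stated $R^*$, with $\bar V$ in place of $V^*$. In particular, $R(\frac12,\frac12)=0$.

Next, move from $(u,v)$ to $(u-h,v-h)$, where $h\le\min\{b,u,v\}$. First raise $s_1$; the pivot is above $\theta$. Then lower $s_2$; the pivot is at most $\theta$. By (2), neither move lowers the loss at the original $\theta$. Therefore
$$R(u,v)\le R(u-h,v-h).\tag{13}$$
Repeating until an axis is reached gives $R\le\bar V$ everywhere. Inequality (13) also gives $R(v,v)\ge R(\frac12,\frac12)=0$.

*Step 4: nonnegative variance.* Put $\rho(z)=z_+-\nu(z)$. By (5),
$$\mu^*-\theta=\mathbb E\rho(u-C_v)-\mathbb E\rho(v-C_u).$$
The function $\rho$ rises from $0$ to $k$ and then moves monotonically toward $b$. So whenever $z\le z'$, Step 2 gives
$$\rho(z)-\rho(z')\le(k-b)_+\le b.$$
For $u\le v$, the variable $u-C_v$ is stochastically smaller than $v-C_u$. Hence $\mu^*\le\theta+b=t_1$ in this region.

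By (4), the variance is therefore nondecreasing in $s_1$ there. Since $\mu^*=\theta$ when $u=v$,
$$\tau(u,v)\ge\tau(v,v)=R(v,v)\ge0.$$
The region $u\ge v$ is symmetric. The candidate is feasible, and $V^*=\bar V$.

*Step 5: uniqueness.* An optimal mechanism makes (12) an equality and has $R=V^*$ almost surely under $F^*$. So (11) holds with equality for almost every $z\in(0,k)$. The pivots differ strictly from the states, so both moments are constant on the part of the path where $z<k$.

Let $\tilde\nu(z)$ be $\mu(0,z)-\frac12$ on one axis and $\frac12-\mu(z,0)$ on the other. On either axis $\tilde\nu$ is nondecreasing, and (3) gives
$$R(z)=R(0)-2b[\tilde\nu(z)-\tilde\nu(0)]+2\int_0^z[x-\tilde\nu(x)]\,dx.\tag{14}$$
Thus $R$ can only jump downward as $z$ rises. We know that $R\le V^*$, with equality at $z=\frac12$ and at almost every $z\in[k,\frac12]$. It follows that $R=V^*$ throughout $[k,\frac12]$, and that $R(k-)=V^*$.

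This holds on both axes, so the pooled mean is $\frac12$ and the pooled variance is $V^*-k^2$. Regret is now determined along the whole path. Equation (14) is a linear Volterra equation and determines $\tilde\nu$. Theorem 2 then determines the moments everywhere.

Finally, $V^*=\int(\theta-\frac12)^2dF^*$ equals $1/4$ exactly when the atom of $Z$ at $\frac12$ has mass at least $\frac12$. This happens exactly when $b\ge1/(4\ln2)$. ∎

## Appendix E. Proof of Proposition 2

*Two lists of moves.* Choose a median agent $i^*$, so that
$$A^+=\sum_{i<i^*}L_i\le\tfrac12,\qquad A^-=\sum_{i>i^*}L_i\le\tfrac12.$$
By reflection, assume $A^+\le A^-$. Put $c=b_{i^*}$. Start at the profile $s^0$ with $s_i=0$ for $i\le i^*$ and $s_i=L_i$ for $i>i^*$.

The *upward list* raises $s_{i^*}$ by $A^--A^+\le L_{i^*}$. It then raises the signals of $i^*-1,\dots,1$ fully, in that order. The *downward list* lowers the signals of $i^*+1,\dots,n$ fully, in that order. Each list has total length $A^->0$.

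Cut each agent's move into finitely many steps of length at most $\epsilon$, where $\epsilon$ is smaller than $B^2$ and than every gap between biases. Let $S_i$ consist of agent $i$'s initial signal and the endpoints of his steps.

*A random walk.* The walk tracks a profile $s$ and a number $y$, starting at $s^0$ and $y^0=\theta(s^0)+c$. Let $i$ and $j$ own the next upward and downward steps. The walk maintains
$$y\in[t_j(s),t_i(s)].$$
In each round, replace $y$ by one of these two endpoints at random, preserving its mean. If $t_i(s)$ is drawn, execute the upward step. Otherwise execute the downward step.

The displayed condition is preserved, because steps are shorter than $b_i-b_j$ and later agents on each list are more extreme. Stop when a list is exhausted, at $(s^T,y^T)$. Throughout, $|y-\theta(s)|\le B$. Put $\varrho^2=\mathbb E(y^T-y^0)^2$.

For any mechanism, $\ell_s(y)-y^2$ is affine in $y$, and $y$ is a martingale. Therefore
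$$\mathbb E\,\ell_{s^T}(y^T)=\ell_{s^0}(y^0)+\varrho^2+\sum_i\sum_s\pi_i(s)\big[\ell_{(s_i^+,s_{-i})}(t_i(s))-\ell_s(t_i(s))\big].\tag{15}$$
Here $\pi_i(s)$ is the probability that agent $i$ takes a step from profile $s$, and $s_i^+$ is his next signal.

*Beliefs.* Each agent appears on at most one list, so $s_i^+$ depends only on $s_i$. Give type $s_i$ a belief proportional to $\pi_i(s_i,\cdot)$, or any belief if this vector is zero.

Bayesian incentive compatibility makes the double sum in (15) nonnegative. If regret is at most $V$ at every profile, the triangle inequality gives $\ell_{s^T}(y^T)\le(\sqrt V+B)^2$. Hence
$$\varrho\le\sqrt V+B.$$

*The spread of the walk.* Apply (15) to $M^c$. Its initial term is zero, and a step of length $h$ contributes exactly $h^2$. The steps have total length at most one, so
$$\mathbb E\,\tau^c(s^T)\le\varrho^2+\epsilon.$$
When the walk stops, the unexecuted steps have total length $|\theta(s^T)-\theta(s^0)|$. This has expectation at most $\varrho+2B$. Executing all of them would bring $\tau^c$ to $\Delta(c)=\sigma^2$, at a rate of at most $4B$ per unit of length. Thus
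$$\sigma^2\le\varrho^2+\epsilon+4B(\varrho+2B)\le(\varrho+3B)^2.$$
Combining the two bounds on $\varrho$ gives $\sqrt V\ge\sigma-4B$. ∎
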